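\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\mathcal{N}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Graphical Potential Games by Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a graphical potential game, one global function records the incentives of players who interact only with their neighbors. Ortiz (2015) stated two theorems about these games: their potentials are sums of functions on cliques, and convergence of smooth best-response play forces such a potential to exist. His arguments rest on the Hammersley-Clifford Theorem and the Gibbs sampler. This note proves the first theorem from the definitions, by repeatedly splitting a function into two functions of fewer players. The second theorem is false as printed, as matching pennies shows. It becomes true if the limit of play is also required not to depend on who moves first. All three of its conclusions then follow from the same splitting and a look at the last move of a round. Each conclusion also implies its corrected hypothesis, so no valid version of the theorem covers more games.
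\end{abstract}

\section{Introduction}

Potential games~\citep{ms} describe all unilateral incentives by a single function. Graphical games~\citep{kls} let each payoff depend only on a neighborhood in a graph. \citet{ortiz} studied the games that have both properties and stated two theorems about them. The \emph{structure theorem} (his Theorem~2) says that every potential of such a game, even one related to the payoffs by nonlinear transforms, is a sum of functions on cliques. The \emph{convergence theorem} (his Theorem~3, the result highlighted in his abstract) says that a graphical game has a potential of this form whenever smooth best-response play converges.

This note gives a short route to both. Its one device is to write a potential as its value when some player is held at a fixed action, plus that player's gain over the fixed action. The first part does not depend on the player, and the second does not depend on the player's non-neighbors. Repeating the split leaves only cliques. No Markov random fields, M\"obius inversion, or facts about Markov chains enter the proof of either theorem.

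The structure theorem is proved exactly as stated (Theorem~\ref{thm:structure}). \emph{The convergence theorem cannot be proved as stated, because it is false} (Proposition~\ref{prop:false}). Theorem~\ref{thm:play} obtains all of its conclusions under a corrected notion of convergence, and Proposition~\ref{prop:converse} shows that the correction excludes only games for which those conclusions fail. Credits and a comparison with earlier proofs are at the end of Section~\ref{sec:play}.

\section{Preliminaries}

The setting and most of the notation are those of~\citep{ortiz}.

\paragraph{Basic Notation.}
Each player $i\in\{1,\dots,n\}$ has a finite nonempty action set $A_i$, and $A$ is the product of these sets. For $x\in A$, write $x_S$ for the actions of the players in $S$, and $(a,x_{-i})$ for $x$ with $x_i$ replaced by $a$. A function $g:A\to\R$ \emph{ignores} player $j$ if changing $x_j$ alone never changes $g(x)$. Let $D(g)$ be the set of players that $g$ does not ignore, so that $g$ is a function of $x_{D(g)}$. The \emph{gains} of player $i$ in $g$ are the functions
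\[
\Delta_{i,a}\,g(x)\equiv g(x)-g(a,x_{-i}),\qquad a\in A_i .
\]

\paragraph{Graph Terminology.}
Fix an undirected graph $G$ on the players. Let $\nb(i)$ be the set of neighbors of $i$, and let $N(i)\equiv\nb(i)\cup\{i\}$. A \emph{clique} is a possibly empty set of players in which any two distinct members are adjacent.

\subsection{Gibbs Potentials}

A \emph{Gibbs potential} is a function of the form $\sum_C\phi_C(x_C)$, where $C$ ranges over the cliques of $G$. Allowing only maximal cliques gives the same class, since every clique lies in a maximal one. Sums of Gibbs potentials are Gibbs potentials.

\subsection{Graphical Games}

A \emph{graphical game} on $G$ gives each player $i$ a payoff $M_i:A\to\R$ that depends only on $x_{N(i)}$. A \emph{transform} for $i$ is a real function $f_i(v,x_{\nb(i)})$ that is strictly increasing in $v\in\R$. Its inverse in $v$ is written $f_i^{-1}$.\footnote{Only finitely many values of a transform ever matter. By linear interpolation we may therefore assume that it is a bijection of $\R$ in $v$, so that its inverse is again a transform.}

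\section{Graphical Potential Games}

Three kinds of potential appear in the theorems.

\begin{definition}
Given a graphical game and transforms $f=(f_i)$, a function $\Psi:A\to\R$ is an \emph{$f$-transformed potential} if, for all $i$, $a$ and $x$,
\begin{equation}\label{eq:pot}
\Delta_{i,a}M_i(x)=f_i\bigl(\Delta_{i,a}\Psi(x),\,x_{\nb(i)}\bigr).
\end{equation}
It is a \emph{$w$-weighted potential} if this holds with $f_i(v,\cdot)=w_iv$, where $w_i>0$. It is an \emph{ordinal potential} if $\Delta_{i,a}M_i(x)$ and $\Delta_{i,a}\Psi(x)$ always have the same sign. The game is a transformed, weighted or ordinal \emph{Gibbs-potential game} if it has a potential of that kind which is also a Gibbs potential.
\end{definition}

Taking $a=x_i$ in~\eqref{eq:pot} gives $f_i(0,\cdot)=0$. Hence transformed and weighted potentials are ordinal potentials.

\section{Decomposing Graphical Potential Games}

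Say that $g:A\to\R$ has \emph{local gains} if every $\Delta_{i,a}\,g$ depends only on $x_{N(i)}$.

\begin{lemma}\label{lem:split}
A function with local gains is a Gibbs potential.
\end{lemma}

\begin{proof}
Let $g$ have local gains, and use induction on $|D(g)|$. If $D(g)$ is a clique, we are done. Otherwise choose distinct non-adjacent $i,j\in D(g)$ and any $a\in A_i$, and split
\[
g=h+\Delta_{i,a}\,g,\qquad\text{where } h(x)\equiv g(a,x_{-i}).
\]
The first part ignores $i$, the second ignores $j$, and both ignore everyone that $g$ ignores. The function $h$ has local gains: those of $i$ are zero, and those of any other player are that player's gains in $g$ with $x_i$ set to $a$. By linearity, $g-h$ has local gains too. By induction both parts are Gibbs potentials, and hence so is $g$.
\end{proof}

\begin{theorem}[Theorem~2 of~\citep{ortiz}]\label{thm:structure}
If $\Psi$ is a transformed potential of a graphical game on $G$, then $\Psi$ is a Gibbs potential on $G$.
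\end{theorem}

\begin{proof}
Since $f_i$ is injective in its first argument, \eqref{eq:pot} determines $\Delta_{i,a}\Psi(x)$ from $x_{N(i)}$. Apply Lemma~\ref{lem:split}.
\end{proof}

Neither proof uses the finiteness of the action sets. The hard direction of the Hammersley-Clifford Theorem~\citep{hc} is a by-product: if $P$ is a positive Markov random field on $G$, then $\ln P$ has local gains.

\section{Smooth Best-Response Play and Gibbs Potentials}\label{sec:play}

A \emph{local playing procedure} gives each player $i$ a conditional distribution $p_i(x_i\mid x_{\nb(i)})$, which we also regard as a function on $A$. Play starts from some $z^0\in A$ and proceeds in rounds. In each round the players move once each, in the order $1,\dots,n$. The mover $i$ draws a new action from $p_i$, given the current actions of its neighbors. Let $z^r$ be the joint action at the end of round $r$, and let
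\[
\widehat P^T(x)\equiv\frac1T\,\bigl|\{1\le r\le T: z^r=x\}\bigr| .
\]
\citet{ortiz} calls the procedure \emph{consistent} if there is one distribution $P$ such that $\widehat P^T\to P$ almost surely from every $z^0$.

The procedure is a \emph{smooth best-response (SBR)} procedure with transforms $f$ if
\[
p_i(x_i\mid x_{\nb(i)})\propto\exp f_i\bigl(M_i(x),x_{\nb(i)}\bigr)
\]
as a function of $x_i$. It is a \emph{smooth best-response-difference (SBRD)} procedure if each $p_i$ is positive and
\[
\Delta_{i,a}\ln p_i(x)=f_i\bigl(\Delta_{i,a}M_i(x),x_{\nb(i)}\bigr).
\]

Theorem~3 of~\citep{ortiz} is Theorem~\ref{thm:play} below with the word ``strongly'' deleted. In that form it fails.

\begin{proposition}\label{prop:false}
Every graphical game has a consistent local procedure that is both SBR and SBRD with $f_i(v,\cdot)=v$. This includes matching pennies, which has no ordinal, weighted or transformed potential.\footnote{The two propositions are proved in the Appendix. Neither is used to prove the theorems.}
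\end{proposition}

The faulty step in~\citep{ortiz} is the assertion that the limit $P$ has every $p_i$ as a conditional distribution. This is guaranteed only for the player who moves last, which suggests the correction.

\begin{definition}
A procedure is \emph{strongly consistent} if there is one distribution $P$ such that $\widehat P^T\to P$ almost surely from every $z^0$ and for every choice of first mover. When $k$ is the first mover, each round has the order $k,\dots,n,1,\dots,k-1$.
\end{definition}

\begin{theorem}[Theorem~3 of~\citep{ortiz}, corrected]\label{thm:play}
Suppose that a graphical game on $G$ has a strongly consistent local procedure.
\begin{enumerate}
\item[(a)] If the procedure is SBR, the game is an ordinal Gibbs-potential game on $G$.
\item[(b)] If it is SBR with $f_i(v,\cdot)=v/w_i$, the game is a $w$-weighted Gibbs-potential game on $G$.
\item[(c)] If it is SBRD with transforms $f$, the game is an $f^{-1}$-transformed Gibbs-potential game on $G$.
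\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$, and choose the first mover so that $i$ moves last in each round. Then, for every $r\ge1$,
\[
\Pr(z^r=x)=p_i(x_i\mid x_{\nb(i)})\,\Pr(z^r_{-i}=x_{-i}).
\]
Average over $r\le T$ and let $T\to\infty$. By bounded convergence $\mathbb{E}\,\widehat P^T\to P$, so
\begin{equation}\label{eq:last}
P(x)=p_i(x_i\mid x_{\nb(i)})\sum_{b\in A_i}P(b,x_{-i}).
\end{equation}
This holds for every $i$ with the same $P$. Since the $p_i$ are positive, \eqref{eq:last} shows that the support of $P$ is closed under changing one action, so it is all of $A$. Put $\Psi\equiv\ln P$. The sum in~\eqref{eq:last} ignores $i$, and therefore
\[
\Delta_{i,a}\Psi=\Delta_{i,a}\ln p_i .
\]
Thus $\Psi$ has local gains, and it is a Gibbs potential by Lemma~\ref{lem:split}.

For an SBR procedure, the last display reads
\[
\Delta_{i,a}\Psi(x)=f_i\bigl(M_i(x),x_{\nb(i)}\bigr)-f_i\bigl(M_i(a,x_{-i}),x_{\nb(i)}\bigr).
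\]
The right side has the sign of $\Delta_{i,a}M_i(x)$, which gives~(a). In the linear case it equals $\Delta_{i,a}M_i(x)/w_i$, which gives~(b). For an SBRD procedure we have instead $\Delta_{i,a}\Psi(x)=f_i(\Delta_{i,a}M_i(x),x_{\nb(i)})$, and applying $f_i^{-1}$ gives~(c).
\end{proof}

No other correction could reach a larger class of games.

\begin{proposition}\label{prop:converse}
A game that satisfies the conclusion of (a), (b) or (c) has a strongly consistent local procedure of the type named in that part.
\end{proposition}

\paragraph{Closing Remarks on Earlier Proofs.}
For exact potentials, Theorem~\ref{thm:structure} is due to \citet{bt}, whose Lemma~4.2 is the observation that such potentials have local gains. Both they and \citet{ortiz} turn the potential into a Markov random field and then cite the Hammersley-Clifford Theorem, which contains the difficulty.

The classical proofs of that theorem~\citep{hc,grimmett,besag} expand a function over all subsets of its variables. In the usual version one defines an alternating sum for each subset, recovers the function by M\"obius inversion, and regroups terms to show that the sums for non-cliques vanish. \citet{borkar} gives a short probabilistic proof, based on a criterion for conditional independence to survive a change of measure. The closest work in game theory is that of \citet{acf}, who treat exact potentials without probability. They first show, by an induction on iterated intersections of hyperedges, that a function which decomposes over two hypergraphs decomposes over their intersection. Lemma~\ref{lem:split} needs no expansion, cancellation or auxiliary result. The saving comes from never writing down the clique functions: it is enough that both parts of the split inherit the hypothesis.

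The ingredients have precedents. Holding variables at reference values goes back to the classical proofs. Lemma~\ref{lem:split} is a discrete counterpart of the theorem of \citet{gt} that a smooth function with a sparse Hessian is partially separable. Splitting a function along a vanishing mixed derivative is familiar in that setting, and no priority is claimed for the idea.

The probabilistic facts behind Section~\ref{sec:play} are known in the study of Gibbs sampling from incompatible conditionals. Such a sampler still converges~\citep{heckerman}, its limit may depend on the order of updates, and the limit retains the conditional that was used last~\citep{chenip,kuowang,bowater}. Equation~\eqref{eq:last} is an instance of that last fact. This note uses these facts to locate and repair the error in~\citep{ortiz}. For parts (b) and (c), the proof of Proposition~\ref{prop:converse} follows that of Proposition~2 in~\citep{ortiz}.

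\appendix

\section{Appendix: Remaining Proofs}

Both proofs use the ergodic theorem for finite Markov chains in the following form~\citep[Sections~1.7 and~1.10]{norris}. If all transition probabilities are positive, the chain has a unique stationary distribution, and its empirical distribution converges to it almost surely from every initial state. This applies to $(z^r)$, for any first mover, whenever all the $p_i$ are positive. Indeed, the probability of passing from one joint action to any other in a round is then a product of $n$ positive factors.

\subsection{Proof of Proposition~\ref{prop:false}}

The logit procedure $p_i(x_i\mid x_{\nb(i)})\propto\exp M_i(x)$ is local, and it is both SBR and SBRD with $f_i(v,\cdot)=v$. It is positive, so it is consistent by the ergodic theorem.

Matching pennies is the game on a single edge with $A_1=A_2=\{-1,1\}$ and $M_1(x)=-M_2(x)=x_1x_2$. At every joint action, one player strictly improves by switching. An ordinal potential would therefore have no maximizer on the finite set $A$. So there is no ordinal potential, and hence no weighted or transformed one. \qed

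\subsection{Proof of Proposition~\ref{prop:converse}}

Let $\Psi=\sum_C\phi_C$ be the Gibbs potential in the conclusion. It has local gains, because the terms with $i\notin C$ cancel in $\Delta_{i,a}\Psi$ and the other terms have $C\subseteq N(i)$. Let $P\propto\exp\Psi$, and define
\[
p_i(x)\equiv P(x_i\mid x_{-i})=\Bigl(\sum_{a\in A_i}\exp\bigl(-\Delta_{i,a}\Psi(x)\bigr)\Bigr)^{-1}.
\]
This procedure is local and positive. Each move redraws one coordinate from its conditional distribution under $P$, and so preserves $P$. Hence $P$ is stationary for $(z^r)$ whoever moves first, and the ergodic theorem gives strong consistency.

It remains to identify the type of the procedure, using $\Delta_{i,a}\ln p_i=\Delta_{i,a}\Psi$. In case~(c) the right side equals $f_i(\Delta_{i,a}M_i,x_{\nb(i)})$, so the procedure is SBRD with transforms $f$. In case~(b) it equals $\Delta_{i,a}M_i/w_i$, so $p_i\propto\exp(M_i/w_i)$.

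In case~(a), fix $i$, an action $a\in A_i$, and the neighbors' actions $x_{\nb(i)}$. Then $M_i(x)$ and $\Delta_{i,a}\Psi(x)$ are functions of $x_i$ alone, and they rank $A_i$ in the same way, ties included. So $M_i(x)\mapsto\Delta_{i,a}\Psi(x)$ is a well-defined, strictly increasing map on a finite subset of $\R$. Extend it to an increasing bijection $f_i(\cdot,x_{\nb(i)})$ of $\R$. Then $p_i\propto\exp f_i(M_i(x),x_{\nb(i)})$, so the procedure is SBR. \qed

\end{document}
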